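# When Centrality Scores Recover the Density Order of Complex Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking complex data from typical to atypical requires a substitute for the probability density. Centrality scores (C-scores) use only distances and a tuning parameter $\tau$. For a Euclidean sample of size $m$, they are known to recover the density order when $\tau_m\to\infty$ and $\tau_m=o(m)$. We determine what remains true in general metric spaces, where points are ordered by the probabilities of small balls. C-scores recover this order for every distribution on every separable metric space if and only if $\tau_m\to\infty$ and $\tau_m=O(\log m)$. For every other diverging sequence, the worst limiting error probability is exactly $\rho/(1+\rho)$, where $\rho<1$ is the ratio of the two small-ball probabilities. We also characterize the distributions for which the whole range $\tau_m=o(m)$ remains valid. They include all Gaussian and log-concave laws on Banach spaces, for which we obtain exponential error bounds with a dimension-free exponent. No moment assumption is needed.

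## 1 Introduction

Curves, networks and probability distributions are often analyzed as random objects in a metric space. Such a space rarely has a volume measure, so typical elements cannot be identified through a density. Building on the distance profiles of Dubey et al. [2024], Zhou et al. [2026] proposed C-scores for this purpose. The main justification for these scores is their Theorem 2. For a continuous density on Euclidean space with a finite first moment, two fixed points with different positive density values are ranked correctly with probability tending to one, provided that $\tau_m\to\infty$ and $\tau_m/m\to0$. The proof uses a power law for small-ball probabilities. It extends to Riemannian manifolds, but does not cover infinite-dimensional data.

Up to a decreasing transformation, a C-score is a weighted average of nearest neighbor distances. In Euclidean space, such statistics have been studied for density estimation [Biau et al., 2011, Dasgupta and Kpotufe, 2014] and anomaly detection [Zhao and Saligrama, 2009, Gu et al., 2019]. Flat weights give the distance-to-measure [Chazal et al., 2011]. The closest result for general metric spaces that we know of is Proposition 3 of Qiu et al. [2026], which expands the population distance-to-measure, again under a power law. Small-ball probabilities themselves are an established replacement for densities [Delaigle and Hall, 2010], and the order they induce was studied by Lambley and Sullivan [2023].

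We remove the power law altogether. Theorem 1 computes the worst-case error of the C-score for every tuning sequence and shows that $\log m$ is the exact threshold for universal consistency. Beyond this threshold, the density ordering can fail at all pairs of points, for a metric with the same balls as the Euclidean one (Theorem 2). Theorem 3 gives a necessary and sufficient condition for the conclusion of Zhou et al. [2026] to hold in a metric space. Theorem 4 covers doubling and log-concave laws and supplies a rate, whose order is optimal in the Euclidean case. Theorem 5 shows that a trimmed score attains this rate in every metric space.

Section 2 sets up the small-ball order, and Section 3 states the results. Section 4 applies them to several types of data, and Sections 5 and 6 discuss their scope. The Appendix contains the proofs.

## 2 Distance profiles and the small-ball order

Let $X,X_1,\ldots,X_m$ be i.i.d. with Borel law $P$ on a separable metric space $(\mathcal M,d)$. The distance profile at $\omega\in\mathcal M$ and its estimate are

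$$F_\omega(t)=\mathbb P(d(\omega,X)\le t),\qquad \hat F_\omega(t)=\frac1m\sum_{i=1}^m\mathbf 1_{\{d(\omega,X_i)\le t\}},\qquad t\ge0 .$$

Write $\hat F_\omega^{-1}(u)=\inf\{t\ge 0:\hat F_\omega(t)\ge u\}$. For $\tau\ge0$ and a strictly increasing function $g$, the empirical C-score of Zhou et al. [2026] is

$$\hat R_\tau(\omega)=g\Big(\frac1m\sum_{i=1}^m\hat J_\tau(X_i)-\hat J_\tau(\omega)\Big),\qquad \hat J_\tau(\omega)=\int_0^1\hat F_\omega^{-1}(u)\,e^{-\tau u}\,\mathrm du. \tag{1}$$

For two points $\omega_1,\omega_2$, we abbreviate $F=F_{\omega_1}$ and $G=F_{\omega_2}$, with estimates $\hat F$ and $\hat G$. We write $\omega_1\succ\omega_2$ if $F(t)>0$ for all $t>0$ and

$$\rho:=\limsup_{t\downarrow0}\frac{G(t)}{F(t)}<1. \tag{2}$$

The ratio need not converge, and atoms and tied distances are allowed. The probability of ranking the pair incorrectly is

$$p_m(\tau)=\mathbb P\big(\hat R_\tau(\omega_1)\le\hat R_\tau(\omega_2)\big).$$

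**Example 1** (Densities)**.** *Suppose that $P$ has a continuous density $f$ with respect to a measure under which the mass of a small ball is positive, finite and independent of its center. Lebesgue measure is one such measure. Then $f(\omega_1)>f(\omega_2)$ implies $\omega_1\succ\omega_2$, with $\rho=f(\omega_2)/f(\omega_1)$.*

## 3 Ordering random objects by centrality scores

Our first result makes no assumption on the space or the distribution.

**Theorem 1.** *Let $(\tau_m)$ be a nonnegative sequence and let $\rho_0\in(0,1)$. With the supremum taken over all separable metric spaces, all laws $P$ and all pairs $\omega_1\succ\omega_2$ with $\rho\le\rho_0$,*

$$\sup\ \limsup_{m\to\infty}p_m(\tau_m)=\begin{cases}1,&\text{if }\tau_m\not\to\infty,\\[2pt] 0,&\text{if }\tau_m\to\infty\text{ and }\tau_m=O(\log m),\\[2pt] \dfrac{\rho_0}{1+\rho_0},&\text{if }\tau_m\to\infty\text{ and }\limsup_m\tau_m/\log m=\infty.\end{cases}$$

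*In the second case, for every pair $\omega_1\succ\omega_2$ and every $\varepsilon\in(0,1)$, one has $p_m(\tau_m)\le\exp(-m^{1-\varepsilon})$ for all large $m$. In particular, the ranking is almost surely correct for all large $m$.*

In Euclidean space, $\rho/(1+\rho)$ is the limiting error of ranking by the distance to a single nearest neighbor. In the worst case, a C-score tuned beyond the threshold is therefore exactly as good as this crude rule. The upper bound uses the weighted Erdős–Ko–Rado theorem, in the spirit of the inequality of Liggett [1977] for weighted sums of Bernoulli variables. The lower bound follows from the next theorem, which needs neither exceptional points nor an irregular density.

**Theorem 2.** *Let $q\ge1$ be an integer, and suppose that $\tau_m\to\infty$ and $\limsup_m\tau_m/\log m=\infty$. There is a bounded, continuous, strictly increasing function $\psi$ such that $d(x,y)=\psi(\|x-y\|)$ is a metric on $\mathbb R^q$ with the following property. For every continuous Lebesgue density $f$ and every pair with $f(\omega_1)>f(\omega_2)>0$,*

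$$\limsup_{m\to\infty}p_m(\tau_m)=\frac{f(\omega_2)}{f(\omega_1)+f(\omega_2)}. \tag{3}$$

*If the weight $e^{-\tau_m u}$ is replaced by $\mathbf 1_{\{u\le\beta_m\}}$, then for every positive sequence $\beta_m\to0$ there is such a metric for which (3) holds with "$\ge$".*

The last statement concerns the distance-to-measure, which is thus not universally consistent for any $\beta_m\to0$. This is a theoretical reason to prefer exponential weights to flat ones.

The failure in Theorem 2 is caused by plateaus of the distance profile. If $F$ stays near $1/m$ over a long range of radii, a bounded number of observations can dominate the score. To quantify this, write $|\cdot|$ for Lebesgue measure and define, for small $u>0$,

$$L(a,a')=\big|\{t\in[0,1]:a\le F(t)<a'\}\big|,\qquad \Pi(u,\tau)=\frac{u\,L(u,2u)}{\int_0^1F(t)e^{-\tau F(t)}\mathbf 1_{\{F(t)\ge u\}}\,\mathrm dt}.$$

We say that $F$ has *no dominant plateaus* if

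$$\Pi(u_n,\sigma_n)\to0\quad\text{for all positive sequences with }u_n\to0\text{ and }\sigma_nu_n\to0. \tag{4}$$

**Theorem 3.** *Let $\omega_1\succ\omega_2$. If (4) holds, then $p_m(\tau_m)\to0$ for every sequence with $\tau_m\to\infty$ and $\tau_m/m\to0$. If $\liminf_{t\downarrow0}G(t)/F(t)>0$, then (4) is also necessary for this conclusion.*

The extra assumption in the converse is the analogue of $f(\omega_2)>0$. The next theorem gives conditions that are easy to check, together with a finite-sample bound.

**Theorem 4.** *Let $\omega_1\succ\omega_2$ and $b\ge1$. Suppose that $\phi/b\le F\le b\phi$ on some interval $(0,r_0)$, where $\phi$ is nondecreasing.*

*(a) If $1/\phi$ is convex, then (4) holds.*

*(b) Suppose that $\log\phi$ is concave, or that $\phi(2t)\le b\phi(t)$ for all small $t$. Then there is a constant $c>0$ depending only on $b$, and a constant $\tau_1$ depending on $P$ and the pair, such that for all $m\ge1$ and $T\ge\tau_1$,*

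$$\mathbb P\Big(\hat R_\tau(\omega_1)\le\hat R_\tau(\omega_2)\text{ for some }\tau\in[\tau_1,T]\Big)\le8\exp\{-c(1-\rho)^2m/T\}.$$

Because the bound is simultaneous in $\tau$, it also covers tuning parameters chosen from the data. The order $m/T$ of the exponent cannot be improved.

**Proposition 1.** *Let $f$ be a continuous density on Euclidean $\mathbb R^q$ and let $f(\omega_1)>f(\omega_2)>0$. There is a constant $C$ such that $p_m(\tau)\ge\frac12\exp\{-C\max(1,m/\tau)\}$ whenever $m$ and $\tau$ are large enough.*

Plateaus become harmless if the closest $m/\tau$ observations receive no weight. Let $\tilde R_\tau$ be the score (1) with the trimmed weight $e^{-\tau u}\mathbf 1_{\{u>1/\tau\}}$.

**Theorem 5.** *For every separable metric space, every $P$ and every pair $\omega_1\succ\omega_2$, there is a constant $\tau_0$ such that for all $m\ge1$ and $\tau\ge\tau_0$,*

$$\mathbb P\big(\tilde R_\tau(\omega_1)\le\tilde R_\tau(\omega_2)\big)\le2\exp\Big\{-\frac{(1-\rho)^2m}{216\,\tau}\Big\}.$$

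Pairwise consistency also identifies the limit of the centrality regions of Zhou et al. [2026]. Given $\alpha\in(0,1)$ and an independent calibration sample of size $n$, the region $\hat C_\alpha$ consists of the points whose score is at least the $\lfloor(n+1)\alpha\rfloor$th smallest calibration score.

**Corollary 1.** *Let $f:\mathcal M\to\mathbb R$ be measurable, and suppose that $f(X)$ has a continuous distribution function $\Gamma$. Assume that $f(\omega_1)>f(\omega_2)$ implies $\omega_1\succ\omega_2$ for $P\otimes P$-almost all pairs, as in Example 1. If $\tau_m\to\infty$ and $\tau_m=O(\log m)$, then $\mathbb E\,P(\hat C_\alpha\,\triangle\,\{\Gamma\circ f\ge\alpha\})\to0$ as $m,n\to\infty$.*

## 4 Illustrations

**A. Euclidean data and power laws.** Let $f$ be any density on $\mathbb R^q$, and let $\omega_1,\omega_2$ be Lebesgue points with $f(\omega_1)>f(\omega_2)\ge0$. Then $F(t)\sim\phi(t):=v_qf(\omega_1)t^q$, where $v_q$ is the volume of the unit ball. Since $\log\phi$ is concave, Theorem 4(b) applies with $b=2$, so $c$ is an absolute constant. This strengthens Theorem 2 of Zhou et al. [2026] and removes its continuity, positivity and moment assumptions. Under those assumptions, Proposition 1 gives the exact order $-\log p_m(\tau_m)\asymp m/\tau_m$. Theorem 4(b) applies in the same way on manifolds and under the power laws of Qiu et al. [2026].

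**B. Functional data from Gaussian mixtures.** Let $\gamma$ be a centered Gaussian measure on a separable Banach space with Cameron–Martin space $H$, and write $B(x,t)$ for a closed ball. The function $\phi_0(t)=\gamma(B(0,t))$ is positive and log-concave for $t>0$ [Borell, 1974]. For $h\in H$, one has $\gamma(B(h,t))/\phi_0(t)\to\exp(-\|h\|_H^2/2)$ as $t\downarrow 0$ [Bogachev, 1998, Corollary 4.7.8].

Let $P$ have a continuous density $f$ with respect to a finite mixture $\sum_i\pi_i\gamma(\cdot-\mu_i)$, where $\mu_i\in H$. Then

$$\frac{F_\omega(t)}{\phi_0(t)}\to f^*(\omega):=f(\omega)\sum_i\pi_i\exp(-\|\omega-\mu_i\|_H^2/2),\qquad\omega\in H.$$

By Theorem 4(b), C-scores rank the points of $H$ according to $f^*$, that is, by the Onsager–Machlup functional $-\log f^*$. The constant $c$ is the same as in the Euclidean case, and no condition on the covariance is needed. For Brownian motion with the supremum metric, paths in $H$ of smaller energy $\int\dot\omega^2$ are ranked as more central.

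The result also applies outside $H$. Take $P=\gamma$ with covariance operator $\Sigma$, any $\omega$ in its support, and $h=\Sigma\ell$ for a continuous linear functional $\ell$. The Cameron–Martin formula gives $F_{\omega+h}(t)/F_\omega(t)\to\exp\{-\ell(\omega)-\ell(h)/2\}$. Both profiles are log-concave, so the pair is ranked consistently whenever this limit differs from one.

**C. Log-concave laws and distributional data.** In a normed space, $\lambda B(\omega,s)+(1-\lambda)B(\omega,t)=B(\omega,\lambda s+(1-\lambda)t)$ for $\lambda\in[0,1]$. Every profile of a log-concave law is therefore log-concave, and Theorem 4(b) applies with $b=1$. Likewise, Theorem 4(a) applies to the $(-1)$-concave laws of Borell [1974], which may have no first moment. Since quantile functions embed the univariate 2-Wasserstein space isometrically in $L^2(0,1)$, this covers random distributions whose quantile function has such a law.

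## 5 Limitations

The ordering results concern fixed pairs. Although the exponents in Theorems 4 and 5 are dimension-free for log-concave laws, the thresholds $\tau_0$ and $\tau_1$ are not. They depend on the mass of a ball small enough for (2) to take effect, and can be very large for functional data. The order $\succ$ is partial, and we make no claim about incomparable pairs. In particular, we do not claim that the hypothesis of Corollary 1 holds for infinite-dimensional Gaussian laws.

## 6 Concluding remarks

The density interpretation of C-scores extends to all separable metric spaces, but the Euclidean tuning rule does not. When nothing is known about the distribution, $\tau_m$ should grow at most logarithmically. Faster growth is justified when the distance profiles have no dominant plateaus, or when the weight is trimmed. It would be useful to find a diagnostic that detects such plateaus from empirical profiles.

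## A Proofs for Section 3

Fix $\omega_1\succ\omega_2$, and put $\Delta=d(\omega_1,\omega_2)>0$ and $\eta=(1-\rho)/6$. By (2) and right continuity, we can choose $0<r<\min(1,\Delta/2)$ such that

$$G(t)\le(1-3\eta)F(t),\qquad0\le t\le r .$$

The closed balls of radius $r$ around $\omega_1$ and $\omega_2$ are disjoint. For $0<u\le F(r/2)$, the set $\{F<u\}$ lies in $[0,r/2)$, and we define

$$S(u,\tau)=\int_0^rFe^{-\tau F}\mathbf 1_{\{F\ge u\}}\,\mathrm dt,\qquad W(u)=\int_{\{F<u\}}(\hat G-\hat F)_+\,\mathrm dt,\qquad\tau_0=\frac{4\Delta}{\eta rF(r/2)}.$$

Let $S_1(u,\tau)$ be the denominator of $\Pi(u,\tau)$, and let $C_r=2/\{rF(r/2)\}$. Restricting the integral defining $S$ to $[r/2,r]$ gives

$$e^{-\tau F(r)}\le C_rS(u,\tau),\qquad\text{and hence}\qquad 0<S\le S_1\le(1+C_r)S. \tag{5}$$

We begin with three lemmas.

**Lemma 1.** *Let $w\ge0$ be integrable on $[0,1]$ and let $V(x)=\int_x^1w$. Then $\int_0^1\hat F_\omega^{-1}w\,\mathrm du=\int_0^\infty V(\hat F_\omega(t))\,\mathrm dt$, and*

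$$-\Delta V(\hat F(r))\le\int_r^\infty\{V(\hat G)-V(\hat F)\}\,\mathrm dt\le\Delta V(\hat G(r)).$$

*Proof.* The identity follows from Fubini's theorem, since $t<\hat F_\omega^{-1}(u)$ if and only if $\hat F_\omega(t)<u$. The integrals are finite because $V(1)=0$. The triangle inequality gives $\hat F(t+\Delta)\ge\hat G(t)$. As $V$ is nonincreasing,

$$\int_r^\infty V(\hat F)\,\mathrm dt\le\Delta V(\hat F(r))+\int_r^\infty V(\hat G)\,\mathrm dt.$$

The other inequality is symmetric. □

For $w(u)=\tau e^{-\tau u}$ with $\tau>0$, we have $V(x)=e^{-\tau x}-e^{-\tau}\le e^{-\tau x}$. Therefore

$$\hat R_\tau(\omega_1)>\hat R_\tau(\omega_2)\iff D_\tau:=\int_0^\infty\big(e^{-\tau\hat G}-e^{-\tau\hat F}\big)\,\mathrm dt>0 .$$

**Lemma 2.** *For $u,x\in(0,1]$, let $E(u,x)$ be the event that, for all $t\le r$,*

$$\hat G(t)\le(1-3\eta+x)\max\{F(t),u\},\qquad \hat F(t)\ge(1-x)F(t)\mathbf 1_{\{F(t)\ge u\}}.$$

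*Then $\mathbb P(E(u,x)^c)\le2\exp(-x^2mu/6)$.*

*Proof.* Let $\hat U$ be the empirical distribution function of $m$ independent uniform variables on $[0,1]$. The process $\hat U(s)/s$ is a reverse martingale, so Doob's inequality makes the binomial Chernoff bounds uniform [Wellner, 1978]:

$$\mathbb P\Big(\sup_{a\le s\le1}\frac{\hat U(s)}s>1+x\Big)\le e^{-x^2ma/3},\qquad\mathbb P\Big(\inf_{a\le s\le1}\frac{\hat U(s)}s<1-x\Big)\le e^{-x^2ma/2}.$$

Since $\hat F$ has the law of $\hat U\circ F$, the second bound with $a=u$ handles $\hat F$. Next, $\hat G$ has the law of $\hat U\circ G$. For $t\le r$, the number $s=(1-3\eta)\max\{F(t),u\}$ satisfies $s\ge G(t)$ and $s\ge u/2$. The first bound with $a=u/2$ then handles $\hat G$. □

**Lemma 3.** *Let $0<u\le F(r/2)$. On $E(u,\eta)$, simultaneously for all $\tau\ge\tau_0$,*

$$D_\tau\ \ge\ \frac{\eta\tau}2S(u,\tau)+\int_{\{F<u\}}\big(e^{-\tau\hat G}-e^{-\tau\hat F}\big)\,\mathrm dt\ \ge\ \tau\Big\{\frac\eta2S(u,\tau)-W(u)\Big\}.$$

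*Proof.* On $\{t\le r:F(t)\ge u\}$, the integrand of $D_\tau$ is at least

$$h:=e^{-(1-2\eta)\tau F}-e^{-(1-\eta)\tau F}\ \ge\ \eta\tau Fe^{-(1-\eta)\tau F}.$$

The integral of $h$ over this set is at least $\eta\tau S(u,\tau)$. The set contains $[r/2,r]$, and the definition of $\tau_0$ gives

$$\int_{r/2}^rh\,\mathrm dt\ge2\Delta e^{-(1-\eta)\tau F(r)}\ge2\Delta e^{-\tau\hat F(r)}. \tag{6}$$

By Lemma 1, the range $t>r$ therefore cancels at most half of the integral of $h$. This proves the first inequality. The second follows from $e^{-x}-e^{-y}\ge-(x-y)_+$ for $x,y\ge0$. □

*Proof of Theorem 1.* **First case.** Suppose that $\tau_m\le T$ along a subsequence. On $\mathbb R$, take $\omega_1=0$, $\omega_2=1$, $a=e^{-T}/7$ and

$$P=a\delta_0+\rho_0a\delta_1+(1-a-\rho_0a)\delta_2.$$

Then $\rho=\rho_0$ and $\hat G^{-1}\le1$. With probability tending to one, $\hat F^{-1}(u)=2$ for all $u>3a$. On this event, for $\tau\le T$,

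$$\hat J_\tau(\omega_1)-\hat J_\tau(\omega_2)\ge2\int_{3a}^1e^{-\tau u}\,\mathrm du-\int_0^1e^{-\tau u}\,\mathrm du\ge e^{-T}-6a>0.$$

Hence $\limsup_m p_m(\tau_m)=1$.

**Second case.** For large $m$, we have $\tau_0\le\tau_m\le C\log m$. Put $u=m^{-\varepsilon/2}$. If $F(0)>0$, then $W(u)=0$ for large $m$. Otherwise, choose $s\in(0,r]$ with $CF(s)\le\varepsilon/4$. For large $m$,

$$S(u,\tau_m)\ge(s/2)F(s/2)\,m^{-\varepsilon/4},$$

whereas $W(u)\le ru\le m^{-\varepsilon/2}$ on $E(u,\eta)$. In both situations, Lemma 3 gives $D_{\tau_m}>0$ on $E(u,\eta)$ for large $m$. By Lemma 2, $p_m(\tau_m)\le2\exp(-\eta^2m^{1-\varepsilon/2}/6)$, which implies the stated bound. The almost sure statement follows from the Borel–Cantelli lemma.

**Third case.** We show that for every pair $\omega_1\succ\omega_2$ and every sequence $\tau_m\to\infty$,

$$\limsup_mp_m(\tau_m)\le\rho/(1+\rho). \tag{7}$$

The matching lower bound is the inequality "$\ge$" in (3), applied with $f(\omega_2)=\rho_0f(\omega_1)$. It is proved independently below.

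We use the weighted Erdős–Ko–Rado theorem [see, e.g., Filmus, 2017], which states the following. Let a random set $\Lambda\subset\{1,\ldots,m\}$ contain each index independently with probability $\pi\le1/2$. If any two members of a family $\mathcal F$ of subsets, not necessarily distinct, have nonempty intersection, then $\mathbb P(\Lambda\in\mathcal F)\le\pi$.

Fix $\rho'\in(\rho,1)$ and put $\pi=\rho'/(1+\rho')$. Choose a fixed $0<u\le\min\{1/2,F(r/2)\}$ so small that $G\le\rho'F$ on $I=\{F<u\}$. Let $D^\circ$ be the part of the integral $D_{\tau_m}$ over $I$. Since $S>0$, Lemmas 2 and 3 give

$$p_m(\tau_m)\le\mathbb P(D^\circ<0)+o(1).$$

Let $U_1,\ldots,U_m$ be independent uniform variables, independent of $\Lambda$. On $I$ we have $G/\pi\le F/(1-\pi)\le1$. Because the balls around $\omega_1$ and $\omega_2$ are disjoint, the process $(m\hat F(t),m\hat G(t))_{t\in I}$ has the law of

$$\big(\#\{i\notin\Lambda:U_i\le F(t)/(1-\pi)\},\ \#\{i\in\Lambda:U_i\le G(t)/\pi\}\big)_{t\in I}.$$

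For $Q\subset\{1,\ldots,m\}$, define

$$n_Q(t)=\#\{i\in Q:U_i\le F(t)/(1-\pi)\},\qquad \Phi(Q)=\int_I\big(e^{-\tau_mn_Q/m}-e^{-\tau_mn_{Q^c}/m}\big)\,\mathrm dt.$$

In this representation, $D^\circ\ge\Phi(\Lambda)$.

Condition on the $U_i$. The function $\Phi$ is nonincreasing under inclusion, and $\Phi(Q^c)=-\Phi(Q)$. If $\Phi(Q)<0$ and $Q'\cap Q=\emptyset$, then $\Phi(Q')\ge\Phi(Q^c)>0$. Thus any two members of $\{Q:\Phi(Q)<0\}$ intersect, and $\mathbb P(D^\circ<0)\le\pi$. Letting $\rho'\downarrow\rho$ proves (7). □

*Proof of Theorem 2.* **Construction.** Put $b_2=1/2$. Given $b_j$ with $j\ge2$, choose an integer $m_j$, larger than those chosen before, such that

$$m_j\ge j^{2j}b_j^{-q},\qquad\tau_{m_j}b_j^q\ge j\log m_j. \tag{8}$$

Set $a_j=m_j^{-1/q}/j<b_j$ and $b_{j+1}=a_j/2$. Let $\kappa(t)=(a_j/t)^j$ on $[a_j,b_j]$, let $\kappa(t)=1/t$ for $t\ge1$, and let $\kappa(t)=1$ elsewhere. Define $\psi(0)=0$ and

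$$\psi(t)=\exp\Big\{\int_1^t\frac{\kappa(s)}s\,\mathrm ds\Big\},\qquad t>0.$$

This function is strictly increasing and bounded by $e$. It is continuous at zero, because the integral of $\kappa(s)/s$ over each $[b_{j+1},a_j]$ equals $\log2$. Since $\kappa\le1$, the ratio $\psi(t)/t$ is nonincreasing. Hence $\psi$ is subadditive, $d$ is a metric, and $\psi_j:=\psi(b_j)\ge b_j$. Moreover, $\psi(b_j)/\psi(a_j)\le e^{1/j}<2$, so

$$\tfrac12\psi_ja_j^{\,j}t^{-j-1}\le\psi'(t)\le\psi_ja_j^{\,j}t^{-j-1},\qquad a_j<t<b_j. \tag{9}$$

Write $f_i=f(\omega_i)$. Small $d$-balls are Euclidean balls, so $\rho=f_2/f_1$, and (7) gives "$\le$" in (3).

**Lower bound.** Take $m=m_j$ and $\tau=\tau_{m_j}$. Let $N_i(t)$ be the number of observations within Euclidean distance $t$ of $\omega_i$, and let $\xi_i$ be the Euclidean distance from $\omega_i$ to the nearest observation. We use three facts.

- Since $\mathbb P(v_qm\xi_1^q>x,\ v_qm\xi_2^q>y)\to e^{-f_1x-f_2y}$, these two variables converge jointly to independent exponentials. The second limit is the smaller one with probability $f_2/(f_1+f_2)$.
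- For some $C$, $\mathbb P(\|X-\omega_1\|\le t)\le Ct^q$ for all $t$. Also, $\mathbb P(\sup_s\hat U(s)/s>y)\le1/y$ by Doob's inequality.
- The binomial variable $N_2(b_j)$ has mean asymptotic to $v_qf_2mb_j^q$, which tends to infinity.

Given $\varepsilon>0$, there is consequently a $K>1$ such that, for all large $j$, the following hold together with probability at least $f_2/(f_1+f_2)-\varepsilon$:

$$m^{1/q}\xi_2\ge1/K,\qquad(1+1/K)\xi_2\le\xi_1,\qquad m^{1/q}\xi_1\le K,$$

$$N_1(t)\le Kmt^q\ \text{ for all }t,\qquad N_2(b_j)\ge mb_j^q/K.$$

We work on this event. For large $j$ it implies $a_j\le\xi_2<\xi_1\le b_j$. By a change of variables,

$$D_\tau=\int_0^\infty\big(e^{-\tau N_2(t)/m}-e^{-\tau N_1(t)/m}\big)\,\psi'(t)\,\mathrm dt.$$

Put $\lambda=1-e^{-\tau/m}$, so that $\lambda\ge1/(2m)$ because $\tau\ge1$. The difference in parentheses vanishes for $t<\xi_2$. It is at most $-\lambda$ on $[\xi_2,\xi_1)$ and at most $\lambda N_1(t)$ on $[\xi_1,b_j]$. For $t>b_j$ it is at most $e^{-\tau b_j^q/K}\le m^{-j/K}$. For $j>q$, (9) now yields

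$$D_\tau\le\lambda\psi_j\Big(\frac{a_j}{\xi_1}\Big)^j\left[-\frac{(1+1/K)^j-1}{2j}+\frac{K^{q+1}}{j-q}\right]+e\,m^{-j/K}. \tag{10}$$

For large $j$, the square bracket is at most $-1$, and (8) gives $\psi_j(a_j/\xi_1)^j\ge b_j(jK)^{-j}\ge1/m$. Hence $D_\tau\le-1/(2m^2)+e\,m^{-j/K}<0$ for large $j$. As $\varepsilon$ is arbitrary, this proves "$\ge$" in (3).

**Flat weights.** Replace the second condition in (8) by $\beta_{m_j}\le b_j^q/j$, and write $\beta=\beta_{m_j}$. By Lemma 1, the difference in parentheses becomes $(\beta-N_2/m)_+-(\beta-N_1/m)_+$. It satisfies the same bounds on $[0,b_j]$ with $\lambda=\min(\beta,1/m)$. For $t>b_j$ it is nonpositive once $j\ge K$. Thus (10) holds without its last term, and the conclusion follows. □

*Proof of Theorem 3.* **Sufficiency.** Fix an integer $J\ge1$, and put

$$u_i=2^i/m,\qquad B_m=\sum_{i=-J}^{J-1}u_iL(u_i,2u_i).$$

For $-J\le i<J$, we have $S_1(u_i,\tau_m)\le2B_m+S_1(u_J,\tau_m)$. Applying (4) to each of the $2J$ terms gives $B_m=o\{B_m+S_1(u_J,\tau_m)\}$. By (5), $B_m=o\{S(u_J,\tau_m)\}$.

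The union of the balls $B(\omega_2,t)$ with $F(t)<u_{-J}$ has mass at most $u_{-J}$. Hence $\hat G=0$ on $\{F<u_{-J}\}$ with probability at least $1-2^{-J}$. Furthermore,

$$\mathbb E\int_{\{u_{-J}\le F<u_J\}}\hat G\,\mathrm dt\le2B_m .$$

Markov's inequality and Lemmas 2 and 3, with $u=u_J$, give

$$\limsup_mp_m(\tau_m)\le2^{-J}+2\exp(-2^J\eta^2/6).$$

Let $J\to\infty$.

**Necessity.** By assumption, $G\ge c_1F$ on $[0,r]$ for some $c_1>0$. Suppose that (4) fails. Then $\Pi(u_n,\sigma_n)\ge c_0>0$ along sequences with $u_n\to0$ and $\sigma_nu_n\to0$. Since $\Pi$ is nondecreasing in its second argument, we may replace $\sigma_n$ by $\max(\sigma_n,u_n^{-1/2})$ and assume that $\sigma_n\to\infty$.

Pass to a subsequence along which $m_n=\lceil1/u_n\rceil$ increases strictly. Set $\tau_{m_n}=2\sigma_n/c_1$, and $\tau_m=\sqrt m$ for all other $m$. Then $\tau_m\to\infty$ and $\tau_m/m\to0$. We show that $\liminf_np_{m_n}(\tau_{m_n})>0$. From now on, $n$ is large and is omitted from the notation.

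Put $\theta=\tau/m$, and fix an integer $M\ge40/c_0$. The set $\{u\le F<2u\}$ is an interval $[t_0,t_1)\subset[0,r/2)$ whose length $L$ satisfies $uL\ge c_0S(u,\sigma)>0$. Let $B_1$ be the open ball of radius $t_1$ around $\omega_1$, and let $B_2$ be the closed ball of radius $t_0$ around $\omega_2$. Then $P(B_1)\le2u$ and $c_1u\le P(B_2)\le2u$.

Let $\mathcal A$ be the event that $B_1$ contains no observation and $B_2$ contains exactly $M$. Then

$$\mathbb P(\mathcal A)\ge\binom mM(c_1u)^M(1-4u)^m\to\frac{c_1^Me^{-4}}{M!}>0.$$

On $\mathcal A$, the part of $D_\tau$ over $[0,t_1)$ is at most $-L(1-e^{-\theta M})\le-\theta ML/2$. By Lemma 1 and the inequality $e^{-x}-e^{-y}\le ye^{-x}$ for $x,y\ge0$, the remaining part is at most

$$Z=\int_{t_1}^r\tau\hat Fe^{-\tau\hat G}\,\mathrm dt+\Delta e^{-\tau\hat G(r)}.$$

Given $\mathcal A$ and the indices of the observations in $B_2$, the other $m-M$ observations are i.i.d. from $P$ conditioned on $(B_1\cup B_2)^c$. For $t\in[t_1,r]$, each falls in $B(\omega_1,t)$ with probability $\pi_1\le2F(t)$, and in the disjoint ball $B(\omega_2,t)$ with probability $\pi_2\ge c_1F(t)-2u$. Since $\theta\to0$ and $\tau u\to0$,

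$$\{1-(1-e^{-\theta})\pi_2\}^{m-M-1}\le e^{-\tau\pi_2/2}\le2e^{-\sigma F(t)}.$$

It follows that $\mathbb E(e^{-\tau\hat G(t)}\mid\mathcal A)\le2e^{-\sigma F(t)}$. Writing $\hat F(t)$ as an average of indicators, we also get $\mathbb E(\hat F(t)e^{-\tau\hat G(t)}\mid\mathcal A)\le4F(t)e^{-\sigma F(t)}$. By (5) and $mu\le2$,

$$\mathbb E(Z\mid\mathcal A)\le(4\tau+2\Delta C_r)S(u,\sigma)\le5\tau uL/c_0\le10\,\theta L/c_0.$$

Markov's inequality gives $\mathbb P(Z\ge\theta ML/2\mid\mathcal A)\le1/2$. Hence $p_m(\tau)\ge\mathbb P(\mathcal A)/2$. □

The proof of Theorem 4 uses a comparison between the lengths of level sets of $F$.

**Lemma 4.** *Put $A=4b^3$. Let $s=1$ under the assumptions of Theorem 4(a), and $s=0$ under those of Theorem 4(b). There is a $v_0>0$ such that*

$$u^sL(u,2u)\le A\,v^sL(v,Av),\qquad0<u\le v\le v_0.$$

*Proof.* If $F(0)>0$, the left side vanishes when $v_0$ is small. Assume that $F(0)=0$. All level sets below shrink to zero as $v_0\to0$, so they lie in the range where the assumptions hold.

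Suppose first that $\phi(2t)\le b\phi(t)$, so that $F(2t)\le b^3F(t)$ for small $t$. Let $t_v=\min\{t:F(t)\ge2v\}>0$. Then $\{u\le F<2u\}\subset[0,t_v)$ and $[t_v,2t_v)\subset\{v\le F<2b^3v\}$, which gives the claim.

In the other two cases, the function $\chi=1/\phi$ or $\chi=-\log\phi$ is convex and nonincreasing and tends to infinity at zero. It is therefore continuous and strictly decreasing near zero. Consider the intervals

$$I=\{u/b\le\phi<2bu\}\supset\{u\le F<2u\},\qquad I'=\{2bv\le\phi<4bv\}\subset\{v\le F<Av\}.$$

The interval $I$ lies to the left of $I'$. By convexity, $|I|/|I'|$ is at most the decrease of $\chi$ over $I$ divided by its decrease over $I'$. This ratio is at most $4b^2v/u$ for $\chi=1/\phi$, and it equals $\log(2b^2)/\log2\le A$ for $\chi=-\log\phi$. □

*Proof of Theorem 4.* (a) Let $N\geq1$ satisfy $A^Nu\le\min(v_0,1/\sigma)$. The sets $\{A^iu\le F<A^{i+1}u\}$, $0\le i<N$, are disjoint. By Lemma 4, each contributes at least

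$$e^{-1}A^iu\,L(A^iu,A^{i+1}u)\ge uL(u,2u)/(eA)$$

to $S_1(u,\sigma)$. Hence $\Pi(u,\sigma)\le eA/N$. When $u\to0$ and $\sigma u\to0$, we can let $N\to\infty$.

(b) Take $\tau_1=\max\{\tau_0,1/v_0,A/F(r/2)\}$, and put

$$v=1/T,\qquad L=L(v,Av),\qquad\delta=\frac{\eta e^{-A}}{80A},\qquad z=\frac{\delta^2mv}{12}.$$

Then $z=c(1-\rho)^2m/T$, where $c$ depends only on $b$. We may assume that $z\ge1$, since the bound is trivial otherwise.

For $\tau\le T$, we have $S(v,\tau)\ge e^{-A}vL$. The sets $I_j=\{2^{-j-1}v\le F<2^{-j}v\}$, $j\ge0$, cover $\{F<v\}\setminus\{0\}$, and $|I_j|\le AL$ by Lemma 4. Also, $\mathbb P(E(v,\eta)^c)\le2e^{-z}$. If $L=0$, then $W(v)=0$, and Lemma 3 completes the proof. Suppose that $L>0$. Since $35\delta A<\eta e^{-A}/2$, by Lemma 3 it suffices to show that

$$\mathbb P\big(W(v)>35\,\delta vAL\big)\le6e^{-z}. \tag{11}$$

Let $J$ be the smallest integer with $2^{-J}\le\delta$. For $0\le j<J$, put $x_j=\delta2^{3j/4}\le1$. On $E(2^{-j-1}v,x_j)$, we have $\hat G-\hat F\le2x_jF\le2\delta v2^{-j/4}$ on $I_j$. If all these events occur, the sets $I_0,\ldots,I_{J-1}$ contribute at most $2\delta vAL/(1-2^{-1/4})\le13\,\delta vAL$ to $W(v)$. By Lemma 2, the probability that one of them fails is at most

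$$2\sum_{j\ge0}\exp(-z2^{j/2})\le2e^{-z}\sum_{j\ge0}\exp(1-2^{j/2})\le5e^{-z}.$$

The remaining sets contribute at most $(AL/m)\sum_{i=1}^mY_i$, where

$$Y_i=\frac1{AL}\,\big|\{t:F(t)<2^{-J}v,\ d(\omega_2,X_i)\le t\}\big|.$$

If $Y_i>k$ for an integer $k\ge0$, then $d(\omega_2,X_i)\le t$ for some $t$ with $F(t)<2^{-J-k}v$. Since $G\le F$ on $[0,r]$, this gives $\mathbb P(Y_i>k)\le2^{-k}\delta v$. Thus

$$\mathbb Ee^{Y_i/2}\le1+\delta v\sum_{k\ge0}e^{(k+1)/2}2^{-k}\le1+10\,\delta v.$$

The $Y_i$ are independent, so $\mathbb P(\sum_iY_i>22\,\delta mv)\le e^{-\delta mv}\le e^{-z}$. Adding the two contributions proves (11). □

*Proof of Proposition 1.* There are positive constants with $G(t)\ge c_1t^q$ and $F(t)\le C_1t^q$ on $[0,r]$. Put $\sigma=\min(\tau,m)$ and let $t_0\in(0,r]$. By Lemma 1, on the event $\{\hat F(t_0)=0\}$,

$$D_\tau\le Z-t_0,\qquad Z:=\int_0^re^{-\sigma\hat G}\,\mathrm dt+\Delta e^{-\sigma\hat G(r)}.$$

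Given this event, the observations are i.i.d., and each falls in $B(\omega_2,t)$, $t\le r$, with probability at least $G(t)$. As $m(1-e^{-\sigma/m})\ge\sigma/2$, the conditional mean of $e^{-\sigma\hat G(t)}$ is at most $e^{-\sigma G(t)/2}$. The conditional mean of $Z$ is therefore at most $C_2\sigma^{-1/q}$, where $C_2$ does not depend on $t_0$, $m$ or $\tau$.

For large $\sigma$, take $t_0=2C_2\sigma^{-1/q}$. Markov's inequality gives $p_m(\tau)\ge\frac12\{1-F(t_0)\}^m\ge\frac12e^{-Cm/\sigma}$. □

*Proof of Theorem 5.* For $\tau\ge\tau_0$, we have $\tau F(r/2)\ge48$. Apply Lemma 1 with $w(u)=\tau e^{-\tau u}\mathbf 1_{\{u>1/\tau\}}$, for which $V(x)=e^{-\max(1,\tau x)}-e^{-\tau}$. We show that $\int_0^\infty\{V(\hat G)-V(\hat F)\}\,\mathrm dt>0$ on $E(1/\tau,\eta)$.

Where $F<1/\tau$, we have $\tau\hat G\le1$, so $V(\hat G)$ is the maximum of $V$. Elsewhere on $[0,r]$, we have $\hat G\le\hat F$. The integrand is thus nonnegative on $[0,r]$. On $[r/2,r]$ it is at least $h$, because $(1-2\eta)\tau F\ge1$ there. By (6) and Lemma 1, the whole integral is at least $\Delta e^{-\tau\hat F(r)}>0$. Lemma 2 now gives the stated bound, since $\eta^2/6=(1-\rho)^2/216$. □

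*Proof of Corollary 1.* Let $X_1',\ldots,X_n'$ be the calibration sample, and let $X$ be independent of all the data. Put

$$\hat\Gamma=\frac1n\sum_{j=1}^n\mathbf 1_{\{\hat R_{\tau_m}(X_j')\le\hat R_{\tau_m}(X)\}}.$$

Then $X\in\hat C_\alpha$ if and only if $\hat\Gamma\ge\lfloor(n+1)\alpha\rfloor/n$. Almost surely, $f(X_j')\ne f(X)$. By Theorem 1 and dominated convergence, the $j$th indicator differs from $\mathbf 1_{\{f(X_j')\le f(X)\}}$ with a probability that tends to zero and does not depend on $j$. Together with the law of large numbers, this gives $\mathbb E|\hat\Gamma-\Gamma(f(X))|\to0$. Since $\Gamma(f(X))$ is uniformly distributed, it differs from $\alpha$ almost surely, and the claim follows. □
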